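# Approximating Link Installation with Concentrators: Nearly Tight Logarithmic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the network design problem with concentrators that Salman, Cheriyan, Ravi and Subramanian left open in their paper on buy-at-bulk link installation. An instance has two parts:

(1) A metric on $n$ nodes, and $k$ source-sink pairs with demands.

(2) A catalogue of cable types, each with a capacity and a cost per unit length, and of concentrator types, each with a price. A concentrator combines a prescribed collection of thin cables into one thick cable. A matching concentrator at the far end separates them again.

We seek the cheapest cables and concentrators that carry every demand along a single path.

When demands are presented on channels of the thinnest cable type, we give a randomized polynomial-time $O(\log n)$-approximation for every catalogue. When a demand may instead be fed directly into a cable of any type, the ratio is $O(\log n\log 2k)$ in polynomial time and $O(\log n)$ in quasi-polynomial time.

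The ratio $O(\log n)$ is nearly best possible under both conventions, even for a single sink, unit demands and points in the Euclidean plane. With the catalogue part of the input, no constant ratio is possible unless $P=NP$. The Exponential Time Hypothesis rules out ratio $o(\log n/(\log\log n)^2)$. Without concentrators, the single-sink problem has a constant-factor approximation in every metric.

**Keywords:** Buy-at-bulk Network Design, Concentrators, Approximation Algorithms, Hardness of Approximation

## 1 Introduction

### 1.1 The problem

A telephone company connects its offices with voice lines, T1 lines and T3 lines. Thick lines are cheaper per call, but calls cannot simply be spliced into them. One device combines 24 voice lines into a T1, and another combines 28 T1 lines into a T3. A half-empty T1 still takes up a whole port of the second device. To recover the spare capacity, the company must take the T1 apart and rebuild it, which requires more devices.

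The usual buy-at-bulk model omits this equipment, and a link then costs a function of its length and total flow. With equipment, the cost of carrying a stream also depends on how the stream was assembled upstream.

Salman, Cheriyan, Ravi and Subramanian [SCRS, Section 6] posed the problem that includes it. They allow a list of priced concentrator types, each with a prescribed combination of input cables, together with many sources and sinks and indivisible flows. They left its approximability open.

### 1.2 Our results

Section 2.1 gives a formal model, with two conventions for how a demand enters the network. Demands are either *channelized*, meaning that they arrive on the thinnest cable type, or *directly fed* into any type.

For channelized demands we obtain ratio $O(\log n)$ in randomized polynomial time (Theorem 4.1). The ratio does not depend on the catalogue or on the size of the demands. It matches the best published ratio for many sinks without concentrators. For directly fed demands we obtain the same ratio in quasi-polynomial time, and lose a further factor $O(\log 2k)$ in polynomial time.

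The algorithm builds a tree of independent point-to-point systems and takes all traffic apart at every node. This appears wasteful. However, the nodes at which systems meet can be chosen so that each concentrator of an optimal solution is paid for $O(\log n)$ times on average.

Our second result shows that little can be gained by any other method (Theorem 5.1). Assuming the Exponential Time Hypothesis, ratio $o(\log n/(\log\log n)^2)$ is impossible, even in quasi-polynomial time. This holds for one sink, unit demands, points in the plane, and cables that obey the economies of scale of [SCRS]. The hard instances use polynomially many cable and concentrator types.

For the single-sink Euclidean problem without concentrators, [SCRS] gave a logarithmic ratio, which later work improved to a constant. With concentrators, a logarithm is essentially the right answer.

### 1.3 Previous work

We know of no earlier guarantee for the problem with concentrators, apart from the two-level case sketched in [SCRS].

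Without concentrators, Awerbuch and Azar [AA97] reduced the problem with many sinks to tree embeddings. With [FRT04] this gives ratio $O(\log n)$. Andrews [And04] proved hardness $\Omega(\log^{1/4-\epsilon}n)$ under a standard complexity assumption. For one sink, Guha, Meyerson and Munagala [GMM09] obtained a constant ratio, and Zhao and Xiao [ZX26] recently extended this to facility location. In the plane, Czumaj et al. [CCG+11] gave quasi-polynomial approximation schemes for basic variants with polynomial total demand.

Node costs have been studied in non-uniform buy-at-bulk, where Chekuri et al. [CHKS10] obtained ratio $O(\log^4k)$ and Gholami and Hajiaghayi [GH26] obtained $O(\log k)$. There each node and edge has its own cost function of total load. Such functions do not express port restrictions. In our problem the same catalogue applies everywhere.

We use several known ideas. Routing through nested clusters comes from [SCRS, AA97], and the moat bound comes from [SCRS]. The analysis uses a heavy-child argument [ST83], and the two-node case uses knapsack rounding [IK75] and grouping [KK82]. Decoding label lists is standard [Kor01]. Multi-level gap constructions for network design appear in [HK03, CGNS08].

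## 2 Preliminaries

### 2.1 Formalizing the problem

We are given a metric $dist$ on a set $V$ of $n\ge2$ nodes, and $k$ pairs of nodes. Pair $j$ has a positive integer demand $d_j$.

Cable type $i$ has a positive integer capacity $u_i$ and a cost $c_i\ge0$ per unit length, and $u_1=1$. As in [SCRS], different types may have equal capacity. A concentrator type has a nonnegative price, an output cable type, and at least two *ports*. Each port has a cable type, and the capacities of the ports add up to the capacity of the output. Numbers, including port counts, are written in binary. We write $|I|$ for the input length.

The description in [SCRS] does not say how traffic leaves a thick cable. We follow multiplexing practice, in which a concentrator of the same type reverses the operation. A solution is built by the following rules.

- A *hop* of type $i$ is either a cable of type $i$ joining two nodes, or a port of type $i$ of a container.
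- A *container* between nodes $v$ and $v'$ consists of two concentrators of one type, placed at $v$ and $v'$, and a *circuit*. The circuit is a sequence of hops of the output type leading from $v$ to $v'$. Each port provides one hop between $v$ and $v'$.
- A hop is unused, or occurs once in one circuit, or is *dedicated* to one pair. A dedicated hop of type $i$ carries at most $b_i$ units of that pair's demand.
- Each unit of demand follows a sequence of distinct dedicated hops from its source to its sink.

The cost is the total price of the concentrators, plus $c_i\,dist(v,v')$ for each cable of type $i$ between $v$ and $v'$.

For *channelized* demands, $b_1=1$ and all other $b_i$ are zero. For *directly fed* demands, $b_i=u_i$ for all $i$. In the second case a pair that travels alone may use any cable and change cable type at any node, and concentrators are needed only for sharing. Every channelized solution is also a directly fed solution.

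Repeatedly replacing each port by the circuit of its container turns a sequence of hops into a sequence of cables, called its *route*. A solution is *indivisible* if the routes of all units of a pair visit the same sequence of nodes. Our algorithms return indivisible solutions. All our lower bounds on cost also apply to divisible ones.

Every cable has a *contents tree*, whose root is the cable. If a hop in this tree belongs to the circuit of a container, we say that it *holds* the container, and its children are the container's ports. All other hops are leaves. The capacities of the leaves add up to the capacity of the cable, so a cable of capacity $u$ carries at most $u$ units.

### 2.2 The two-node case

A *packing* is a forest in which every vertex has a cable type. An internal vertex is a concentrator with that output type, and its children occupy distinct ports of matching types. The leaves are called *slots*. A packing *serves* a set $J$ of pairs if its slots can be divided among them so that the numbers $b_i$ of the slots of each pair $j$ add up to at least $d_j$.

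The *price* of a packing is twice the total price of its concentrators. Its *rate* is the sum of $c_i$ over its roots. It can be installed between two nodes at distance $\ell$, with one cable per root and one container per internal vertex, at cost

$$\text{price}+\ell\cdot\text{rate}.$$

Let $\Phi(\ell,J)$ be the least such cost of a packing that serves $J$.

**Lemma 2.1** *Suppose that each slot is to be placed in one of $K$ classes, and that a slot of type $i$ has integer value $v_{ir}\ge0$ in class $r$. Let $T_1,\dots,T_K$ be positive integers, and let all these numbers have polynomial length. Suppose that some packing of cost $C$ has value at least $T_r$ in every class $r$. Then in time $|I|^{O(K)}$ we can find a packing of cost at most $C$ with value at least $T_r/2$ in every class $r$.*

**Proof:** We compute lists of forests. Each forest is stored with its cost and with a vector that bounds its $K$ values from below. Whenever a list is formed, we cap coordinate $r$ at $T_r$ and round each nonzero coordinate down to a power of $1+\eta$. We then keep one cheapest forest for each vector.

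The *sum* of two lists consists of all unions of one forest from each. An $m$-fold sum takes $O(\log m)$ such operations, by repeated doubling.

Take the cable types in order of increasing capacity. The list for type $i$ contains the empty forest and one slot of type $i$ for each class. For each concentrator type with output $i$, it also contains the trees obtained by summing the lists of the port types over all ports and adding twice the price.

Finally, add $\ell c_i$ to the cost of each nonempty entry of list $i$. Merge these lists and take the $(\sum_rT_r)$-fold sum. A cheapest packing that meets the targets needs no more trees than this.

The number $H$ of list operations is polynomial and independent of $\eta$. By induction, after $h$ operations each forest of the kind described by a list is matched by an entry of no greater cost. The vector of that entry is at least $(1+\eta)^{-h}$ times the capped values of the forest. Take $\eta=1/(2H)$, so that $(1+\eta)^H<2$. Each list then has $|I|^{O(K)}$ entries. □

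A packing may have exponentially many vertices. We represent it by pointers to the list entries from which it was formed, and by the number of slots of each type and class given to each pair.

**Proposition 2.2** *A packing that serves $J$ at cost at most $\alpha\,\Phi(\ell,J)$ can be found*

*(a) for channelized demands, with $\alpha=2$ in polynomial time;*

*(b) for directly fed demands, with $\alpha=8$ in time $|I|^{O(\log 2k)}$, or with $\alpha=O(\log 2k)$ in polynomial time;*

*(c) for directly fed demands that are all equal, with $\alpha=4$ in polynomial time.*

**Proof:** (a) Use one class, with values $b_i$ and target $\sum_{j\in J}d_j$. Take two copies of the result.

(b) Rank the pairs of $J$ by nonincreasing demand. For $r\ge0$, class $r$ consists of the pairs with ranks in $[2^r,2^{r+1})$. There are at most $1+\log_2k$ nonempty classes. Let $\sigma_r$ be the demand of rank $2^r$, and put $v_{ir}=\min(u_i,\sigma_r)$ and $T_r=\lceil2^{r-1}\rceil\sigma_r$.

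An optimal packing meets all these targets. Indeed, place in class $r$ the slots of the pairs with ranks in $(2^{r-1},2^r]$. Each such pair has demand at least $\sigma_r$, so its slots have value at least $\sigma_r$.

Eight copies of the packing from Lemma 2.1 have value at least $2^{r+1}\sigma_r$ in class $r$. Let each pair of that class take slots until their value reaches $\sigma_r$. It takes less than $2\sigma_r$, so all pairs are served. Treating the classes together gives $\alpha=8$. Treating them one at a time gives the polynomial-time bound.

(c) If every demand is $\sigma$, use one class with values $\min(u_i,\sigma)$ and target $|J|\sigma$. Take four copies and distribute the slots as in (b). □

## 3 Structure of Solutions

Fix any solution and a set $X\subset V$. Let $a(X)$ be the total price of the concentrators placed in $X$. Let $c(X)$ be the sum of $c_i$ over the cables with exactly one end in $X$. Let $J(X)$ be the set of pairs with exactly one end in $X$.

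Read the route of a unit of $J(X)$ from its end in $X$. Its *exit* from $X$ is the first step that leaves $X$.

**Lemma 3.1** *For every $\ell\ge0$, we have $\Phi(\ell,J(X))\le 2a(X)+\ell\,c(X)$.*

**Proof:** The exit of a unit determines a cable, together with a path in that cable's contents tree from the root to one of the unit's dedicated hops. The union of these paths, over all units of $J(X)$, is a packing. A leaf of type $i$ is used by at most $b_i$ units, all from one pair, so the packing serves $J(X)$. Its roots are distinct cables leaving $X$, so its rate is at most $c(X)$.

Consider an internal vertex of the packing. It holds a container, and its position in the contents tree identifies one step on the route of that container's circuit. The units concerned take this step outward from $X$. Hence they all entered the container through the same one of its two concentrators. They did so before their exits, so this concentrator lies in $X$. Charge the vertex to it.

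The step in question is the first one that leaves $X$ when the circuit's route is read from the charged concentrator. The concentrator therefore determines the step, and hence the vertex. No concentrator is charged twice, so the price is at most $2a(X)$. □

## 4 General metrics: an approximation algorithm

**Theorem 4.1** *For every catalogue and any number of sinks, a randomized algorithm finds an indivisible solution of expected cost*

*(a) $O(\log n)\cdot OPT$ in polynomial time, if demands are channelized or all demands are equal;*

*(b) $O(\log n)\cdot OPT$ in time $|I|^{O(\log 2k)}$, or $O(\log n\log 2k)\cdot OPT$ in polynomial time, if demands are directly fed.*

*Here $OPT$ is the optimum under the same convention, with divisible routing allowed.*

### 4.1 The algorithm

We use the theorem of Fakcharoenphol, Rao and Talwar [FRT04] in the following form. In polynomial time one can sample a tree of *clusters* whose root is $V$, whose leaves are the singletons, and in which the children of each cluster partition it into at least two parts. For a cluster $X\ne V$, let $L_X$ be the diameter of its parent. Then for all nodes $v,v'$,

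$$\mathbb E\sum_{X:\ |X\cap\{v,v'\}|=1}L_X\ \le\ O(\log n)\,dist(v,v').\tag{1}$$

For each cluster $X\ne V$, use Proposition 2.2 to find a packing that serves $J(X)$. Let $f_X\le\alpha\,\Phi(L_X,J(X))$ be its cost at length $L_X$.

Next choose a *hub* for each cluster, from the bottom up. A singleton is its own hub. Any other cluster $P$ takes the hub of a child with the largest value $f_X$. For every other child $X$ of $P$, install its packing between the hubs of $X$ and $P$, at cost at most $f_X$.

The installed links form a spanning tree of $V$. Removing the link of $X$ separates $X$ from $V\setminus X$. Thus each link serves exactly the pairs whose tree paths use it, and routing along the tree is feasible and indivisible.

### 4.2 The performance ratio

Define $a(\cdot)$ and $c(\cdot)$ from an optimal solution. In each cluster that has children, call one child with the largest $a(X)$ *heavy* and the others *light*.

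The algorithm omits the packing of the most expensive child. It therefore pays no more than if it omitted the heavy child. By Lemma 3.1, its cost is at most

$$\sum_{X\text{ light}}f_X\ \le\ 2\alpha\sum_{X\text{ light}}a(X)+\alpha\sum_{X\ne V}L_X\,c(X).\tag{2}$$

Apply (1) to the two ends of each optimal cable. This shows that the last sum has expectation $O(\log n)$ times the optimal cable cost.

If $X$ is a light child of $P$, then $a(P)\ge2a(X)$. So a node $v$ with $a_v:=a(\{v\})>0$ lies in at most $\log_2(a(V)/a_v)$ light clusters. By Jensen's inequality,

$$\sum_{X\text{ light}}a(X)\ \le\sum_{v:\,a_v>0}a_v\log_2\frac{a(V)}{a_v}\ \le\ a(V)\log_2n.$$

Hence (2) has expectation $O(\alpha\log n)\cdot OPT$. Proposition 2.2 now gives Theorem 4.1. □

## 5 Euclidean case: hardness of approximation

**Theorem 5.1** *Consider instances with one sink, unit demands, nodes in the Euclidean plane, and a catalogue of size polynomial in $n$. Assume that, in order of capacity, $c_i$ is nondecreasing and $c_i/u_i$ is nonincreasing. The following hold under either convention.*

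*(a) No polynomial-time algorithm has a constant ratio, unless $P=NP$.*

*(b) For every $\epsilon\in(0,1)$, no quasi-polynomial-time algorithm has ratio $O(\log^{1-\epsilon}n)$, unless $NP$ has quasi-polynomial-time algorithms.*

*(c) No quasi-polynomial-time algorithm has ratio $o(\log n/(\log\log n)^2)$, unless 3SAT formulas of size $N$ can be decided in time $2^{O(N^\eta)}$ for every $\eta>0$.*

The exception in (c) would refute the Exponential Time Hypothesis [IP01]. For randomized algorithms, the same statements hold under the randomized versions of the assumptions. All three follow from one reduction.

**Proposition 5.2** *Given a 3SAT formula of size $N\ge2$ and an integer $g\ge2$, one can construct in time $N^{O(g\log g)}$ an instance of the kind in Theorem 5.1, with $D=n-1\ge2^g$ sources, such that:*

1. *If the formula is satisfiable, some channelized solution costs at most $52D$.*
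2. *Otherwise, every directly fed solution costs more than $gD/5$.*

The idea is as follows. Traffic is sealed in expensive containers, each of which has a colour with $g$ entries. It then passes through $g$ blocks of nested clusters. A container crosses block $h$ cheaply only if entry $h$ of its colour agrees with a good labelling of a label cover instance. Changing the colour requires a new container. Without a good labelling, a solution must pay about as much in each block as a good solution pays in total.

### 5.1 Label cover

A label cover instance is a bipartite graph $(Y,Z,E)$ with alphabets $\Sigma_Y,\Sigma_Z$ and a map $\pi_e:\Sigma_Y\to\Sigma_Z$ for each edge $e$. Labels $\xi$ at $y$ and $\zeta$ at $z$ *satisfy* $e=yz$ if $\pi_e(\xi)=\zeta$. The *value* is the largest fraction of edges satisfied by one labelling.

We use the PCP theorem with parallel repetition, in its regular form [ALM+98, Raz98, Fei98]. In time $N^{O(\log g)}$ it produces an instance with alphabets of size $g^{O(1)}$, in which all vertices of $Y$ have degree $\Delta_Y$ and all vertices of $Z$ have degree $\Delta_Z$. The value is 1 if the formula is satisfiable, and less than $g^{-8}$ otherwise.

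Put $G=16g^4$. Replace each vertex of $Y$ by $g^2\Delta_Y$ identical twins, and then take $G$ disjoint copies of the instance. Neither step changes the value. So we may assume

$$|Y|,|Z|\ge G,\qquad \Delta_Z\ge g^2\Delta_Y.$$

For $1\le h\le g$ and $1\le s\le2g$, define

$$m_{2h-1}=G\Delta_Y,\qquad m_{2h}=|Y|,\qquad \lambda_0=2G,\qquad\lambda_s=m_s\lambda_{s-1},\qquad \mu_h=G\lambda_{2h-2}.$$

Then $\lambda_{2h-1}=\Delta_Y\mu_h$ and $\lambda_{2h}=|E|\mu_h=|Z|\Delta_Z\mu_h$. The number of sources will be $D=\lambda_{2g}=2G(G|E|)^g$.

### 5.2 The catalogue

A *colour* is a vector $\chi=(\chi_1,\dots,\chi_g)$ with entries in $E\times\Sigma_Z$. The cable types are as follows.

| Cable type | Capacity | Cost per unit length |
|---|---|---|
| unit | $1$ | $1$ |
| each colour $\chi$ | $G$ | $1$ |
| $\langle h,e,\zeta\rangle$, for $h\le g$, $e\in E$, $\zeta\in\Sigma_Z$ | $2G$ | $1$ |
| stage $s$, for $1\le s\le2g$ | $\lambda_s$ | $g^{2s}$ |
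| $\langle h,z\rangle$, for $h\le g$, $z\in Z$ | $\Delta_Z\mu_h$ | $g^{4h}$ |

There are five kinds of concentrator. A sealer has price $G$, and the others are free.

| Concentrator | Ports | Output |
|---|---|---|
| sealer $\chi$ | $G$ unit ports | $\chi$ |
| adapter $(h,\chi)$ | two of type $\chi$ | $\langle h,e,\zeta\rangle$, where $\chi_h=(e,\zeta)$ |
| left $(h,y,\xi)$, for $y\in Y$, $\xi\in\Sigma_Y$ | $\mu_h/(2G)$ of type $\langle h,e,\pi_e(\xi)\rangle$ for each edge $e$ at $y$ | stage $2h-1$ |
| right $(h,z,\zeta)$, for $z\in Z$, $\zeta\in\Sigma_Z$ | $\mu_h/(2G)$ of type $\langle h,e,\zeta\rangle$ for each edge $e$ at $z$ | $\langle h,z\rangle$ |
| collector $h$ | one of type $\langle h,z\rangle$ for each $z\in Z$ | stage $2h$ |

In each case the port capacities add up to the output capacity. The catalogue has size polynomial in $D$.

The type $\langle h,z\rangle$ lies between stages $2h-1$ and $2h$ in capacity. Since $m_s\ge G$ and $\Delta_Z\ge g^2\Delta_Y$, the cables obey the required economies of scale. Moreover, for each $s\ge1$, every type $i$ other than stage $s$ satisfies

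$$c_i\ \ge\ g^{2s+2}\min(1,\,u_i/\lambda_s).\tag{3}$$

Indeed, every thicker type costs at least $g^{2s+2}$. Among thinner types it suffices to check the thickest, since it has the least cost per unit of capacity. That cost is $g^{2s-2}m_s/\lambda_s$ for odd $s$, and $g^{2s}|Z|/\lambda_s$ for even $s$. Both are at least $g^{2s+2}/\lambda_s$.

### 5.3 The points

Put $w_s=\lambda_s/g^{2s+2}$ for $0\le s\le 2g$. A *cluster of stage $s$* consists of $\lambda_s$ sources inside a square of side $2w_s$. Its *moat* is the open region between this square and the concentric square of side $4w_s$.

A cluster of stage 0 consists of $2G$ sources within distance 1 of one of them, called its hub. They fit in the square because $w_0=32g^2$.

A cluster of stage $s\ge1$ consists of $m_s$ translates of a cluster of stage $s-1$, called its children. They are placed row by row on a grid with $\lceil\sqrt{m_s}\rceil$ columns and spacing $4w_{s-1}$. The hub of the cluster is the hub of its first child. Since $m_s\ge16g^4$, we have

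$$2\lceil\sqrt{m_s}\rceil\,w_{s-1}\le (m_s/g^2)\,w_{s-1}=w_s.$$

So the children and their moats fit inside the square of side $2w_s$, and all moats are pairwise disjoint.

The instance is one cluster of stage $2g$, with the sink at the midpoint of an outer side of its moat. Each source has its own unit demand to the sink.

### 5.4 A cheap solution from a labelling

Suppose that some labelling satisfies every edge. In each cluster of stage $2h$, identify the children with the vertices of $Y$. Within child $y$, assign $G$ of its own children to each edge at $y$.

Each cluster of stage 0 thereby receives an edge $e_h$ for every $h$. Give it the colour whose entry $h$ is $e_h$ together with the label of its end in $Z$. Bring its $2G$ units to its hub on unit cables. Seal them in two containers of this colour, to be opened only at the sink. The unit cables cost at most $D$ in total, and the sealers cost $2D$.

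The sealed containers of any cluster of stage $s\ge1$ fit into one cable of stage $s$, using only free concentrators.

- For $s=2h-1$, use adapters and the left concentrator of the cluster's vertex $y$ with its label. The ports match because every edge at $y$ is satisfied.
- For $s=2h$, use adapters, the right concentrator of each $z$ with its label, and a collector.

The same holds for any subset of these containers. At stage 0, one adapter and one cable of cost 1 per unit length suffice. Thus sealed containers can be regrouped at any hub for free.

Now consider a cluster of stage $s\ge1$, and write $m=m_s$ and $w=w_{s-1}$. We gather its traffic at its hub as follows. Lay a cable of stage $s$ between consecutive hubs along the first column, and along rows $1,g+1,2g+1,\dots$. The total length is at most

$$4w\,(4m/g+4\sqrt m)\le20wm/g.$$

Join every other child to the last such row before its own, within its column, by the cable that carries that child. Each of these cables has length at most $4gw$ and costs $g^{2s-2}$ per unit length.

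Since $wg^{2s}=\lambda_{s-1}$, the cluster costs at most $20\lambda_s/g+4\lambda_s/g$. Summing over all clusters of the $2g$ stages gives $48D$. A last cable to the sink has length at most $4w_{2g}$ and costs at most $4D/g^2\le D$. The total is at most $52D$, which proves part 1 of Proposition 5.2.

### 5.5 A labelling from a cheap solution

Take a directly fed solution of cost $C\le gD/5$. We show that the label cover instance has value at least $g^{-8}$.

**The moat bound.** For a cluster $X$ of stage $s\ge1$, put $\omega(X)=c(X)/g^{2s}$. Every cable leaving $X$ has length at least $w_s$ inside the moat of $X$, and the moats are disjoint. Hence $\sum_Xw_s\,c(X)\le C$, where $s$ denotes the stage of $X$. Equivalently,

$$\sum_X|X|\,\omega(X)\le g^2C.\tag{4}$$

**Regular exits.** Call a cable leaving $X$ *proper* if it has stage $s$. There are at most $\omega(X)$ proper cables. Call the exit of a unit from $X$ *regular* if it uses a proper cable and the unit is then in a port of a sealer.

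A cable of type $i$ is the exit of at most $\min(u_i,\lambda_s)$ units of $X$. By (3), at most a fraction $\omega(X)/g^2$ of the units exit on cables that are not proper.

In the contents tree of a proper cable, every leaf other than a port of a sealer has capacity at least $G$. There are at most $\lambda_s/G$ such leaves. Each carries at most one unit, since a dedicated hop belongs to one pair. These leaves account for a further fraction of at most $\omega(X)/G$.

So at most a fraction $2\omega(X)/g^2$ of the units of $X$ have irregular exits.

**Choosing a cluster.** Let $X$ be a cluster of positive even stage. Let $\Omega(X)$ be $\omega(X)$ plus the average of $\omega$ over its children.

A unit *switches* at $X$ if it is in a port of a sealer at its exit from its child of $X$, and is no longer in that hop at its exit from $X$. Let $\tau(X)$ be the fraction of units of $X$ that switch there.

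The exits of a unit from its nested clusters occur in order along its route. So its switches at different clusters end distinct hops. There are at most $C/(2G)$ sealed containers, each with $G$ ports, and each port carries one unit. Summing over clusters of positive even stage, and using (4), we get

$$\sum_X|X|\,\tau(X)\le C/2,\qquad \sum_X|X|\,\Omega(X)\le g^2C,\qquad\sum_X|X|=gD.$$

Hence some cluster $X$, say of stage $2h$, satisfies

$$\frac{2\Omega(X)}{g^2}+\tau(X)\ \le\ \frac{5C}{2gD}\ \le\ \frac12.$$

Call a unit of $X$ *steady* if its exits from its child and from $X$ are both regular and it does not switch at $X$. At least half of the $|E|\mu_h$ units of $X$ are steady. Also $\Omega(X)\le g^2/4$.

**Decoding.** For $y\in Y$, let $\Lambda(y)$ be the set of labels $\xi$ such that a proper cable leaving some child of $X$ holds a container of type left $(h,y,\xi)$. For $z\in Z$, let $\Lambda(z)$ be the set of labels $\zeta$ such that a container of type right $(h,z,\zeta)$ occurs in the contents tree of a proper cable leaving $X$.

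A cable holds one container, and a collector has one port for each $z$. Therefore

$$\sum_{y\in Y}|\Lambda(y)|\le|Y|\,g^2/4,\qquad |\Lambda(z)|\le g^2/4\quad\text{for all }z\in Z.$$

A steady unit is in the same sealed container at both exits. Let $(e,\zeta)$ be entry $h$ of its colour, with $e=yz$. We say that the unit *supports* $e$.

At the first exit, the catalogue forces the sealed container to lie in an adapter inside a left container $(h,y,\xi)$ with $\pi_e(\xi)=\zeta$. At the second exit, it forces it to lie in an adapter inside a right container $(h,z,\zeta)$. So every supported edge is satisfied by some labels from $\Lambda(y)$ and $\Lambda(z)$.

A proper cable leaving $X$ carries at most $\mu_h$ units that support any given edge. There are at most $g^2/4$ such cables. The number of supported edges is therefore at least

$$\frac{|E|\mu_h/2}{\mu_h\,g^2/4}=\frac{2|E|}{g^2}.$$

At most $|Y|/(4g^2)$ vertices $y$ have $|\Lambda(y)|>g^4$. By regularity they meet at most $|E|/(4g^2)$ edges. After discarding these edges, at least $|E|/g^2$ supported edges remain.

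Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Each remaining edge is satisfied with probability at least $g^{-6}$. The value is thus at least $g^{-8}$, so the formula is satisfiable. This proves part 2 of Proposition 5.2. □

### 5.6 Proof of Theorem 5.1

Every channelized solution is directly fed, so Proposition 5.2 gives a gap of $g/260$ under both conventions. The instance satisfies

$$g\le\log_2n=O(g\log g\log N).$$

For (a), take $g$ to be a sufficiently large constant.

For (b), take $g=\lceil(\log_2 N)^{2/\epsilon}\rceil$. The reduction then runs in quasi-polynomial time. Since $\log n=O(g^{1+\epsilon/2}\log g)$, we have $\log^{1-\epsilon}n=o(g)$.

For (c), suppose that the algorithm runs in time $2^{O(\log^pn)}$ with $p\ge1$. Fix $\eta>0$ and take $g=\lceil N^{\eta/(2p)}\rceil$. Then $\log n=O(g\log^2g)$ and $\log\log n=\Omega(\log g)$, so the ratio is $o(g)$. The algorithm therefore decides satisfiability, in total time $2^{O(N^\eta)}$. □

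## 6 Open problems

A factor $(\log\log n)^2$ separates our bounds for channelized demands, and the strongest lower bound needs more than $P\ne NP$.

For directly fed demands of unequal sizes, our polynomial-time ratio has an extra factor $O(\log 2k)$. By Section 4.2, a polynomial-time constant-factor approximation for the two-node case would remove it.

The hardness proof uses many mutually incompatible cable types of equal capacity, and concentrators with ports of several types. It does not apply to a fixed catalogue, or to equipment in which any thinner cable fits a thicker port. Does the single-sink problem have a constant ratio, independent of the catalogue, when each concentrator has ports of only one type?

## References

[And04] M. Andrews, "Hardness of buy-at-bulk network design," Proc. 45th FOCS, 2004.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," J. ACM **45**, 1998.

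[AA97] B. Awerbuch and Y. Azar, "Buy-at-bulk network design," Proc. 38th FOCS, 1997.

[CHKS10] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz and M. R. Salavatipour, "Approximation algorithms for nonuniform buy-at-bulk network design," SIAM J. Computing **39**, 2010.

[CGNS08] J. Chuzhoy, A. Gupta, J. Naor and A. Sinha, "On the approximability of some network design problems," ACM Trans. Algorithms **4**, 2008.

[CCG+11] A. Czumaj, J. Czyzowicz, L. Gąsieniec, J. Jansson, A. Lingas and P. Zylinski, "Approximation algorithms for buy-at-bulk geometric network design," Int. J. Found. Comput. Sci. **22**, 2011.

[FRT04] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," J. Comput. Syst. Sci. **69**, 2004.

[Fei98] U. Feige, "A threshold of ln n for approximating set cover," J. ACM **45**, 1998.

[GH26] I. Gholami and M. T. Hajiaghayi, "Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap," arXiv:2611.06894, 2026.

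[GMM09] S. Guha, A. Meyerson and K. Munagala, "A constant factor approximation for the single sink edge installation problem," SIAM J. Computing **38**, 2009.

[HK03] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," Proc. 35th STOC, 2003.

[IK75] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," J. ACM **22**, 1975.

[IP01] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," J. Comput. Syst. Sci. **62**, 2001.

[KK82] N. Karmarkar and R. M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," Proc. 23rd FOCS, 1982.

[Kor01] G. Kortsarz, "On the hardness of approximating spanners," Algorithmica **30**, 2001.

[Raz98] R. Raz, "A parallel repetition theorem," SIAM J. Computing **27**, 1998.

[SCRS] F. S. Salman, J. Cheriyan, R. Ravi and S. Subramanian, "Approximating the single-sink link-installation problem in network design," SIAM J. Optimization **11**, 2001. Preliminary version in Proc. 8th SODA, 1997.

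[ST83] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," J. Comput. Syst. Sci. **26**, 1983.

[ZX26] J. Zhao and M. Xiao, "Constant-factor approximations for capacitated-cable facility location with multiple cable types," arXiv:2612.12877, 2026.
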